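# A Square-Root Law for Two-Sided $n$-Coherence of BESS under Priors of Full Support

Claude

*Autonomous unpublished manuscript*

## Abstract

The Bayesian estimator of sample size (BESS) of Bi and Ji relies on $n$-coherence: with the observed means held fixed, the posterior confidence increases with the sample size beyond a threshold $n_{\min}$. We determine how small the choice of prior can make this threshold when the gap $\delta$ between the evidence and the clinical margin tends to zero. We allow any one-parameter natural exponential family and any prior of full support that does not depend on the margin, with no smoothness assumption. Coherence is required for both directions of the hypothesis. Under an exchangeable two-arm prior, this amounts to allowing the arms to be swapped.

For every such prior, the limit superior of $\sqrt\delta$ times the threshold is at least an explicit constant, for all observed means in a dense $G_\delta$ set. One explicit prior attains the constant at every interior value of the means. In two-arm trials the constant vanishes identically only for normal outcomes. For binary and count outcomes the optimal prior makes the arms dependent, and independent priors with positive $C^1$ densities generically need order at least $1/\delta$. In one-arm trials the optimal locally uniform order is $1$, $\log(1/\delta)$ or $\delta^{-1/2}$, and we characterize each case.

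## 1 Introduction

### 1.1 Motivation

BESS (Bi and Ji, 2024) sizes a clinical trial from an assumed observed effect $e$, called the evidence. It searches for a sample size at which the posterior probability that the true effect exceeds a margin $\theta^*<e$ reaches a target. The search is justified by $n$-coherence, the property that this probability is monotone for $n\ge n_{\min}$.

Bi and Ji prove that $n_{\min}$ exists in the Binomial/Beta and Poisson/Gamma models, treat the Normal/Normal model explicitly, and report that $n_{\min}$ is small for common inputs. They also note that BESS extends to non-conjugate priors. The strongest improvement of their results would therefore be a prior for which the condition $n\ge n_{\min}$ can be dropped, whatever the evidence and the margin.

We show that in a two-arm trial with a non-normal exponential family outcome, no exchangeable prior of full support achieves this, provided that non-inferiority margins are allowed, as they are in BESS. We also find the best that a prior can do.

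### 1.2 Review of Related Results

The closest monotonicity results concern one gamma or beta variable. For $X_a\sim\mathrm{Gamma}(a,1)$, Pinelis (2020) proves that $\Pr(X_a>a+c)$ is monotone in $a$ exactly when $c\notin(-1/3,0)$. Wiklund (2023) gives sufficient conditions for the analogous beta probability to be monotone. These results correspond to one arm, a conjugate prior and $e=\theta^*$. Hart and Rinott (2022) study a different quantity, the posterior averaged over the data.

Kerman (2011) calls $\mathrm{Beta}(1/3,1/3)$ and $\mathrm{Gamma}(1/3,0)$ *neutral* priors, because they put the posterior median close to the maximum likelihood estimate. Our optimal prior reduces to these in one arm, so we keep his name for it. In one arm it is flat in the normalizing parametrization of Anscombe (1964). Hartigan (1998) matches Bayes and maximum likelihood estimates under Kullback–Leibler loss. For one-arm count and binary data, our constant $M$ is equivalent to known second-order terms of the gamma median (Choi, 1994) and the beta median (Lyon, 2026).

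Exact median conditions characterize the normal law in Letac, Mattner and Piccioni (2017) and Barnes et al. (2023). Two of our exceptional one-arm families occur in other characterization problems: the Tweedie family of power $3/2$ in Bartlett et al. (2013), and the normal inverse Gaussian family in Bar-Lev and Hoessly (2026).

To our knowledge, the lower bound over arbitrary priors, the optimal two-arm prior and the classification of thresholds are new.

### 1.3 Main Idea

Let $\delta=e-\theta^*$. Under a smooth prior and for $\delta\sqrt n$ small, the confidence minus $1/2$ is approximately proportional to $\delta\sqrt n+L/\sqrt n$, where $L$ depends on the prior. If $L>0$, this decreases until $n\approx L/\delta$. If $L<0$, the same happens for the reversed hypothesis.

A suitable prior makes $L$ vanish everywhere. The expansion then becomes
$$\delta\sqrt n+\frac{M}{3n^{3/2}},$$
which for $M>0$ decreases until $n\approx\sqrt{M/\delta}$. The constant $M$ depends only on the sampling model and the observed means, so further tuning of the prior cannot remove it.

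The table compares the two orders for binary outcomes, with observed response rates $0.3$ on control and $0.1$ on treatment. Its entries are leading asymptotic terms, not exact thresholds.

| Gap $\delta$ | $10^{-2}$ | $10^{-3}$ | $10^{-4}$ |
|---|---|---|---|
| Independent Jeffreys priors, lower bound $L/\delta$ | 21 | 213 | 2133 |
| Neutral prior, $\sqrt{M/\delta}$ | 4 | 13 | 42 |

The main difficulty is that an arbitrary prior may be discrete or singular, and then no such expansion is available. We prove that coherence from $n=O(\delta^{-1/2})$ onward, uniformly on an open set of observed means, forces the prior to have the neutral form there.

Section 2 specifies the model and Section 3 constructs the neutral prior. Section 4 states the main results, Section 5 compares them with independent priors, and Section 6 discusses their scope. Proofs are in the Appendix.

## 2 Probability Model

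Outcomes in arm $j$ are independent, with density $\exp\{\eta_jx-A(\eta_j)\}$ relative to a nondegenerate measure. The parameter $\eta_j$ ranges over the interior $\mathcal I$ of the natural parameter space. The mean is $\theta_j=A'(\eta_j)\in\Theta=A'(\mathcal I)$, and the variance is $V_j=V(\theta_j)=A''(\eta_j)$. This includes the three outcome types of BESS.

There are $d\in\{1,2\}$ arms of size $n$. For $d=2$, put $\eta=(\eta_0,\eta_1)$ and $v=(-1,1)$. For $d=1$, put $\eta=\eta_1$ and $v=1$, and absorb the known reference value into the margin. The treatment effect is $D=v\cdot\theta$. Given observed means $y\in\Theta^d$, the evidence is $e=e(y)=v\cdot y$. As in the coherence results of Bi and Ji, $y$ is held fixed, without rounding, while $n$ varies.

Let $\hat\eta=\hat\eta(y)$ solve $A'(\hat\eta_j)=y_j$, and set
$$K(y,\eta)=\sum_j\{A(\eta_j)-A(\hat\eta_j)-y_j(\eta_j-\hat\eta_j)\}\ge0 .$$
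For real $n\ge1$, the posterior is
$$P_{n,y}(d\eta)=\frac{e^{-nK(y,\eta)}\,\Pi(d\eta)}{Z_n(y)},\qquad Z_n(y)=\int e^{-nK(y,\eta)}\,\Pi(d\eta).$$

Throughout, a **prior** is a Borel measure $\Pi$ on $\mathcal I^d$ that gives positive mass to every nonempty open set and has $Z_1(y)<\infty$ for all $y\in\Theta^d$. It may be improper, discrete or singular. The same $\Pi$ is used for all margins. BESS also assigns fixed weights to the two hypotheses. This replaces the posterior probability by an increasing function of it and does not affect monotonicity in $n$.

For $\delta>0$, define
$$\xi^+(n)=P_{n,y}(D>e-\delta),\qquad \xi^-(n)=P_{n,y}(D<e+\delta).$$
Let $n^\pm_{\min}(y,\delta)$ be the least positive integer from which the sequence $\xi^\pm(1),\xi^\pm(2),\dots$ is nondecreasing. Thus $n^+_{\min}$ is the BESS threshold for $\theta^*=e-\delta$. The **two-sided threshold** is
$$N(y,\delta)=\max\{n^+_{\min}(y,\delta),\,n^-_{\min}(y,\delta)\}.$$

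Suppose that a two-arm prior is exchangeable, as is the default prior $\pi(\theta_0)\pi(\theta_1)$ of BESS. Then
$$n^-_{\min}\big((y_0,y_1),\delta\big)=n^+_{\min}\big((y_1,y_0),\delta\big),\tag{1}$$
so $N$ is the larger of two ordinary BESS thresholds.

## 3 The Neutral Prior

Write $\eta=(\lambda-\psi,\lambda+\psi)$ when $d=2$. When $d=1$, write $\eta=\psi$ and omit $\lambda$ everywhere. Let
$$W=\sum_jV_j=\partial_\psi D .$$
The **neutral prior** is $\Pi^*(d\eta)=W^{1/3}\,d\eta$. Its density in the mean parameters is $V^{-2/3}$ for one arm, and for two arms it is
$$\pi^*(\theta_0,\theta_1)=\frac{(V_0+V_1)^{1/3}}{V_0V_1}.$$
More generally, we call $\Pi$ **neutral near $y$** if $\Pi=W^{1/3}\chi(d\lambda)\,d\psi$ on a neighborhood of $\hat\eta(y)$, for some measure $\chi$. For $d=1$, $\chi$ is a positive constant.

The derivatives $\kappa_r=\partial_\psi^{\,r-2}W$ are the cumulants of one outcome when $d=1$, and of a treatment outcome minus a control outcome when $d=2$. Define
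$$M=-\frac15W^{-1/3}\,\partial_\psi^3\big(W^{-2/3}\big)=\frac{2\,(40\kappa_3^3-45\kappa_2\kappa_3\kappa_4+9\kappa_2^2\kappa_5)}{135\,\kappa_2^4},\tag{2}$$
and write $M(y)$ for its value at $\hat\eta(y)$.

These quantities are classical in affine geometry (Blaschke, 1923). For fixed $\lambda$, $W^{1/3}d\psi$ is affine arc length on the graph of $\psi\mapsto\sum_jA(\eta_j)$, and $M$ is $2/5$ times the derivative of the affine curvature along that graph.

**Table 1.** Neutral priors and their constants. In the last column, $V$ and $W$ are evaluated at $y$.

| Outcome | Arms | Density of $\Pi^*$ in $\theta$ | $M(y)$ |
|---|---|---|---|
| Normal | 1 or 2 | constant | $0$ |
| Binary | 1 | $\{\theta(1-\theta)\}^{-2/3}$ | $4(1-2y)(2+V)/(135V)$ |
| Count | 1 | $\theta^{-2/3}$ | $8/(135y)$ |
| Binary | 2 | $(V_0+V_1)^{1/3}/(V_0V_1)$ | $-2e(9-e^2)/\{135(1-e^2)\}$ when $y_0+y_1=1$ |
| Count | 2 | $(\theta_0+\theta_1)^{1/3}/(\theta_0\theta_1)$ | $8e(10e^2-9W^2)/(135W^4)$ |

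## 4 Limits of $n$-Coherence

### 4.1 A Lower Bound for Every Prior

**Theorem 1.** *For every prior $\Pi$ as defined in Section 2, there is a dense $G_\delta$ set $\mathcal G\subset\Theta^d$ such that, for each $y\in\mathcal G$,*
$$\limsup_{\delta\downarrow0}\sqrt\delta\,N(y,\delta)\ \ge\ \sqrt{|M(y)|}.$$
*For $y\in\mathcal G$, the left side is infinite unless $\Pi$ is neutral near $y$.*

The proof is in Appendix A.3, after preparations in A.1 and A.2. Since $\mathcal G$ is dense, no prior can beat the bound throughout any open range of observed means, however narrow.

### 4.2 Attaining the Bound

Write $x_+=\max(x,0)$.

**Theorem 2.** *The measure $\Pi^*$ is a prior. Let $Y\subset\Theta^d$ be compact, and let $\Pi$ be any prior that equals a constant multiple of $\Pi^*$ on a neighborhood of $\hat\eta(Y)$. For every $\varepsilon>0$ there is $n_0$ such that, for all $y\in Y$ and $\delta>0$,*
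$$\frac{d\xi^\pm}{dn}\ge0\qquad\text{whenever } n\ge n_0\ \text{ and }\ n^2\delta\ge\{\pm M(y)\}_++\varepsilon .$$
*Moreover, for every $y\in Y$,*
$$\lim_{\delta\downarrow0}\sqrt\delta\,n^\pm_{\min}(y,\delta)=\sqrt{\{\pm M(y)\}_+},\qquad \lim_{\delta\downarrow0}\sqrt\delta\,N(y,\delta)=\sqrt{|M(y)|}.$$

The proof is in Appendix A.4. The single prior $\Pi^*$ thus attains the constant of Theorem 1 at every $y$. On a given compact set a proper prior also attains it, since the tails of $\Pi^*$ can be modified.

**Remark 1.** Consider a two-arm trial with binary or count outcomes and a margin that is a multiple of $1/q$ for an integer $q$. Every attainable data set with $e>\theta^*$ has $\delta\ge1/(qn)$, so $n^2\delta\ge n/q$. Under $\Pi^*$, Theorem 2 therefore applies to all such data sets with means in $Y$, once $n$ exceeds a constant depending only on $Y$ and $q$.

### 4.3 Which Models Escape the Bound

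We call $\nu(\delta)$ the **optimal order** of a model if both of the following hold as $\delta\downarrow0$:

- Some prior has $\sup_{y\in Y}N(y,\delta)=O(\nu(\delta))$ for every compact $Y\subset\Theta^d$.
- No prior has $\sup_{y\in Y}N(y,\delta)=o(\nu(\delta))$ for every compact $Y\subset\Theta^d$.

**Theorem 3.** *In a two-arm trial, the optimal order is $1$ for the normal family and $\delta^{-1/2}$ for every other natural exponential family. In a one-arm trial, it is:*

1. *$1$ for the normal family and for affine images of the Tweedie family $V(\theta)=\theta^{3/2}$;*
2. *$\log(1/\delta)$ for every other family in which $V^{2/3}$ is a polynomial of degree at most two;*
3. *$\delta^{-1/2}$ for all remaining families.*

*Whenever the optimal order is $1$, the prior $\Pi^*$ has $N(y,\delta)=1$ for all $y$ and $\delta$.*

The proof is in Appendix A.5. The Tweedie family in case 1 consists of Poisson sums of exponential variables. Case 2 contains the inverse Gaussian family, $V=\theta^3$, and the normal inverse Gaussian family, $V=(1+\theta^2)^{3/2}$. Binary and count outcomes belong to case 3.

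**Remark 2.** The proof shows that $M\not\equiv0$ in every non-normal two-arm model. Since $M$ is analytic, it is nonzero on a dense open set. Theorem 1 and (1) then give a statement about the original BESS threshold. For every exchangeable prior and every nonempty open interval $J\subset\Theta$, some $y\in J^2$ has
$$\limsup_{\delta\downarrow0}\sqrt\delta\,n^+_{\min}(y,\delta)>0 .$$

## 5 Comparison with Independent Priors

BESS uses independent priors in the two arms. For its two discrete outcome types, dependence is necessary to reach the optimal order.

**Proposition 1.** *Consider a two-arm trial with Bernoulli or Poisson outcomes and a prior $\Pi=\Pi_0\otimes\Pi_1$.*

1. *$\Pi$ is not neutral near any point. Hence $\limsup_{\delta\downarrow0}\sqrt\delta\,N(y,\delta)=\infty$ on a dense $G_\delta$ set.*
2. *Suppose that $\Pi_0,\Pi_1$ have positive $C^1$ densities $\pi_0,\pi_1$ in the natural parameters. Then $\liminf_{\delta\downarrow0}\delta N(y,\delta)\ge|L(y)|$ for every $y$, where*
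$$L=\frac{\pi_1'}{\pi_1}-\frac{\pi_0'}{\pi_0}-\frac{\kappa_3}{3\kappa_2}$$
*is evaluated at $\hat\eta(y)$. The function $L$ is nonzero on a dense open set.*

The proof is in Appendix A.6. In the example of Section 1.3,
$$(\kappa_2,\kappa_3,\kappa_4,\kappa_5)=(0.3,\,-0.012,\,-0.0132,\,0.12192).$$
This gives $M\approx0.1766$ and, for independent Jeffreys priors, $L\approx0.2133$.

## 6 Discussion

The threshold in the $n$-coherence results for BESS has two sources. A contribution of order $1/\delta$ depends on the prior and can be removed. For two-arm binary and count data, removing it requires giving up prior independence. A contribution of order $\delta^{-1/2}$ is fixed by the cumulants of orders two to five of the outcome.

The lower bound needs both directions of the hypothesis and a prior chosen independently of the margin. It does not cover a prior tuned to one margin, or a prior used only for superiority trials. The results concern specified interior means, as in BESS Algorithms 1 and 2′. We claim no lower bound for the minimum over control means in Algorithm 2.

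The square-root bounds are asymptotic, and $n_0$ in Theorem 2 is not explicit. By (A.3), the unweighted posterior probability near the square-root threshold is close to $1/2$. The results thus limit general guarantees of coherence, and are consistent with the small thresholds that Bi and Ji report for well-separated evidence and margins.

## References

Anscombe, F. J. (1964). Normal likelihood functions. *Ann. Inst. Statist. Math.* 16, 1–19.

Bar-Lev, S. K. and Hoessly, L. (2026). Exact two-sided p-values in natural exponential families: coincidence, non-uniqueness, and sample-size stability. arXiv:2608.28221.

Barnes, L. P., Dytso, A., Liu, J. and Poor, H. V. (2023). $L^1$ estimation: on the optimality of linear estimators. arXiv:2309.09129.

Bartlett, P., Grünwald, P., Harremoës, P., Hedayati, F. and Kotłowski, W. (2013). Horizon-independent optimal prediction with log-loss in exponential families. arXiv:1305.4324.

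Bi, D. and Ji, Y. (2024). BESS: a Bayesian estimator of sample size. arXiv:2404.07923.

Blaschke, W. (1923). *Vorlesungen über Differentialgeometrie II*. Springer.

Choi, K. P. (1994). On the medians of gamma distributions and an equation of Ramanujan. *Proc. Amer. Math. Soc.* 121, 245–251.

Datta, G. S. and Mukerjee, R. (2004). *Probability Matching Priors: Higher Order Asymptotics*. Springer.

Hart, S. and Rinott, Y. (2022). Posterior probabilities: nonmonotonicity, asymptotic rates, log-concavity, and Turán's inequality. arXiv:2209.11728.

Hartigan, J. A. (1998). The maximum likelihood prior. *Ann. Statist.* 26, 2083–2103.

Kerman, J. (2011). Neutral noninformative and informative conjugate beta and gamma prior distributions. *Electron. J. Stat.* 5, 1450–1470.

Letac, G., Mattner, L. and Piccioni, M. (2017). The medians for exponential families and the normal law. arXiv:1708.03789.

Lyon, R. F. (2026). On the median of the beta distribution in relation to the median of the gamma distribution. arXiv:2610.39202.

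Marcinkiewicz, J. (1939). Sur une propriété de la loi de Gauss. *Math. Z.* 44, 612–618.

Pinelis, I. (2020). Monotonicity properties of the gamma family of distributions. arXiv:2012.13578.

Wiklund, T. (2023). Another look at binomial and related distributions exceeding values close to their centre. arXiv:2308.05435.

## Appendix

Positive constants $c,C$ may change from line to line. We write $\phi$ for the standard normal density and use
$$\int_0^\infty x^5\phi(x)\,dx=8\phi(0),\qquad\int_0^\infty x^7\phi(x)\,dx=48\phi(0).$$

### A.1 Localization

**Lemma 1.** *Fix a prior, a compact $Y\subset\Theta^d$ and $\rho>0$. Uniformly in $y\in Y$ and $n\ge2$:*

*(a) $K(y,\eta)\ge c\min(|\eta-\hat\eta|^2,|\eta-\hat\eta|)$ for all $\eta$;*

*(b) $E_{n,y}[\,1+nK;\ |\eta-\hat\eta|\ge\rho\,]\le Ce^{-cn}$;*

*(c) $|\nabla_yP_{n,y}(B)|\le Cn$ for every Borel set $B$.*

**Proof.** The function $K(y,\cdot)$ is convex and vanishes with its gradient at $\hat\eta$. Its Hessian is uniformly positive definite near $\hat\eta(Y)$. This gives (a), which does not involve the prior.

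By (a), there is $\gamma>0$ such that $K\ge2\gamma$ when $|\eta-\hat\eta|\ge\rho$. Since $1+nK\le ne^K$, the expectation in (b) is at most
$$\frac{n\,e^{-2\gamma(n-2)}Z_1(y)}{e^{-\gamma n}\,\Pi\{K(y,\cdot)<\gamma\}}.$$
Up to a smooth factor, $Z_1$ is a Laplace transform that is finite on the open set $\Theta^d$, so it is continuous. The prior mass in the denominator is positive and, by Fatou's lemma, lower semicontinuous in $y$. It is therefore bounded below on $Y$, and (b) follows.

Finally, $\nabla_yP_{n,y}(B)=n\operatorname{Cov}_{n,y}(1_B,\eta)$ has norm at most $nE_{n,y}|\eta-\hat\eta|$. The expectation is bounded by (a) and (b). $\square$

### A.2 Expansion under a Locally Neutral Prior

Fix $y$, and let $(\hat\lambda,\hat\psi)$ be the coordinates of $\hat\eta$. Since $\partial_\psi D=W>0$, the equation $D=e$ has a smooth solution $\psi=\psi_\lambda$ for $\lambda$ near $\hat\lambda$. Put
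$$s=\int_{\psi_\lambda}^{\psi}W(\lambda,t)^{1/3}\,dt .$$
For small $\rho$, $(\lambda,s)$ are smooth coordinates on the box $Q=\{|\lambda-\hat\lambda|\le\rho,\ |s|\le\rho\}$. In this box $D$ increases with $s$, and $D>e$ exactly when $s>0$. Let $w=w(\lambda)$ and $m=m(\lambda)$ be the values of $W$ and $M$ at $s=0$. Writing $K$ in these coordinates, set $h(\lambda,s)=K(\lambda,s)-K(\lambda,0)$.

**Lemma 2.** *With $q=\frac12\partial_\psi^2(W^{-2/3})$,*
$$h_{sss}=q\,h_s,\qquad q_s=-\tfrac52M.\tag{A.1}$$
*Uniformly on $Q$, we have $D-e=w^{2/3}s+O(s^2)$, $h=\frac12w^{1/3}s^2+O(s^4)$, and*
$$h(\lambda,-s)-h(\lambda,s)=\tfrac1{12}\,m\,w^{1/3}s^5+O(|s|^7).\tag{A.2}$$

**Proof.** Put $a=W^{-1/3}$, and let primes denote $\partial_\psi$. Then $\partial_s=a\,\partial_\psi$, $h'=D-e$ and $D'=a^{-3}$. Hence
$$h_s=a(D-e),\qquad h_{ss}=aa'(D-e)+a^{-1},\qquad h_{sss}=a(aa')'(D-e)=q\,h_s .$$
The identity for $q_s$ is (2). At $s=0$ these formulas give $D_s=w^{2/3}$, $h_s=h_{sss}=0$ and $h_{ss}=w^{1/3}$. Differentiating the first equation in (A.1) twice gives $\partial_s^5h=2q_sh_{ss}=-5mw^{1/3}$ at $s=0$. Taylor's theorem completes the proof. $\square$

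**Lemma 3.** *Suppose that $\Pi$ is neutral near $y$. As $n\to\infty$ and $\delta\sqrt n\to0$,*
$$\xi^\pm(n)=\frac12+\frac1{\sqrt{2\pi W}}\Big(\delta\sqrt n\pm\frac{M}{3n^{3/2}}\Big)+o\big(\delta\sqrt n+n^{-3/2}\big),\tag{A.3}$$
*where $W$ and $M$ are evaluated at $y$. Consequently,*
$$\liminf_{\delta\downarrow0}\sqrt\delta\,n^\pm_{\min}(y,\delta)\ge\sqrt{(\pm M)_+}.$$

**Proof.** Choose $Q$ so small that $\Pi=\chi(d\lambda)\,ds$ and $h\ge cs^2$ on $Q$. By Lemma 1(b), conditioning on $Q$ changes probabilities by $O(e^{-cn})$.

Given $Q$ and $\lambda$, the variable $x=\sqrt n\,w^{1/6}s$ has a density $f_n$ proportional to $e^{-nh}$ on a symmetric interval. By Lemma 2,
$$f_n(x)\to\phi(x),\qquad n^{3/2}\{f_n(x)-f_n(-x)\}\to\frac{m\,x^5\phi(x)}{12\sqrt w},$$
uniformly in $\lambda$ and locally uniformly in $x$. Both left sides are bounded in absolute value by $C(1+|x|^5)e^{-cx^2}$. Thus, uniformly in $\lambda$,
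$$P_{n,y}(s>0\mid Q,\lambda)-\frac12=\frac12\int_0^\infty\{f_n(x)-f_n(-x)\}\,dx=\frac{\phi(0)\,m}{3\sqrt w\,n^{3/2}}+o(n^{-3/2}).$$

Each of the strips $\{e-\delta<D\le e\}$ and $\{e\le D<e+\delta\}$ is an $x$-interval with one endpoint at $0$ and length $\delta\sqrt{n/w}\,\{1+O(\delta)\}$. Its conditional probability is $\phi(0)\delta\sqrt{n/w}\,\{1+o(1)\}$.

Now average over $\lambda$. The posterior of $\lambda$ concentrates at $\hat\lambda$ by Lemma 1(b), and $w$ and $m$ are continuous. This proves (A.3), with no regularity required of $\chi$.

Suppose that $\pm M>0$, and put $n_a=\lfloor a/\sqrt\delta\rfloor$ for a constant $a>0$. By (A.3),
$$\sqrt{2\pi W}\,\delta^{-3/4}\{\xi^\pm(n_a)-\tfrac12\}\to a^{1/2}+\tfrac13|M|a^{-3/2}.$$
The limit is strictly decreasing for $0<a<\sqrt{|M|}$. If $a<b<\sqrt{|M|}$ and $\delta$ is small, it follows that $\xi^\pm(n_a)>\xi^\pm(n_b)$, and so $n^\pm_{\min}>n_a$. Let $a\uparrow\sqrt{|M|}$. $\square$

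### A.3 Proof of Theorem 1

For an integer $k\ge1$, let $F_k$ be the set of $y\in\Theta^d$ such that
$$\{e(y)-t\}\,\{P_{n+1,y}(D>t)-P_{n,y}(D>t)\}\ge0$$
for all positive integers $n$ and real $t$ with $k/n^2<|e(y)-t|<1/k$. For fixed $n$ and $t$, a violation is an open condition on $y$. Hence $F_k$ is closed in $\Theta^d$. Also,
$$N(y,\delta)\le\sqrt{k/\delta}\ \text{ for all }\delta<1/k\quad\Longrightarrow\quad y\in F_k.\tag{A.4}$$
For $t<e$, the required inequality is the definition of $n^+_{\min}$. For $t>e$, apply the definition of $n^-_{\min}$ to $\{D<t'\}$ and let $t'\downarrow t$.

**Lemma 4.** *If $y^*$ is an interior point of some $F_k$, then $\Pi$ is neutral near $y^*$.*

**Proof.** Let $Y$ be a closed ball centered at $y^*$ and contained in the interior of $F_k$. Define
$$p_n(y)=P_{n,y}\{D>e(y)\}.$$
In this proof, $n$ runs through large powers of two.

*Step 1: $p_n$ converges at rate $1/n$.* Given $y\in Y$, put $t=e(y)$ and $y^\pm=y\pm2kn^{-2}v/|v|^2$. Then $y^\pm\in F_k$ and $e(y^\pm)=t\pm2k/n^2$. Applying the definition of $F_k$ at sample sizes $n,\dots,2n-1$ gives
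$$P_{2n,y^+}(D>t)\ge P_{n,y^+}(D>t),\qquad P_{2n,y^-}(D>t)\le P_{n,y^-}(D>t).$$
By Lemma 1(c) on a slightly larger ball, replacing $y^\pm$ by $y$ changes each probability by at most $C/n$. Thus $|p_{2n}-p_n|\le C/n$ on $Y$. Summing over powers of two yields a function $r$ with
$$\sup_Y|p_n-r|\le C/n.\tag{A.5}$$
If $y,y'\in Y$ and $e(y')\ge e(y)$, then
$$p_n(y')\le P_{n,y'}\{D>e(y)\}\le p_n(y)+Cn|y-y'|.$$
Therefore, for such pairs,
$$r(y')\le r(y)+C/n+Cn|y-y'|.\tag{A.6}$$

*Step 2: averaging over the data.* We integrate against a smooth function of $y$, so that no derivative falls on the prior. This resembles the shrinkage argument of probability matching (Datta and Mukerjee, 2004), with the roles of data and parameter exchanged.

For $g\in C_c^\infty(\operatorname{int}Y)$, put
$$I_n(g)=\Big(\frac n{2\pi}\Big)^{d/2}\int gZ_n\,dy,\qquad J_n(g)=\Big(\frac n{2\pi}\Big)^{d/2}\int g\,(2p_n-1)Z_n\,dy .$$
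Let $R=\prod_j\sqrt{V_j}$. We claim that
$$I_n(g)\to\int gR\,d\Pi,\qquad\sqrt n\,J_n(g)\to-\sqrt{\frac2\pi}\int W^{-1/3}\,\partial_\psi\big(gRW^{-1/6}\big)\,d\Pi,\tag{A.7}$$
where $g$ on the right is evaluated at $\theta(\eta)$.

By Fubini's theorem, $J_n(g)$ is the $\Pi$-integral of
$$\Big(\frac n{2\pi}\Big)^{d/2}\int g(y)\,\operatorname{sgn}\{D(\eta)-e(y)\}\,e^{-nK(y,\eta)}\,dy.\tag{A.8}$$
The same holds for $I_n(g)$ without the sign. If $\eta\notin\hat\eta(Y)$, then $K(y,\eta)\ge c$ on the support of $g$. These $\eta$ contribute at most $Cn^{d/2}e^{-c(n-1)}\int|g|Z_1\,dy$, which is exponentially small.

For $\eta\in\hat\eta(Y)$, substitute $y_j=\theta_j+u_j\sqrt{V_j/n}$. At $y=\theta$, the first three derivatives of $K$ in $y_j$ are $0$, $1/V_j$ and $-V_j'/V_j^2$, where $V_j'=V'(\theta_j)$. Also $K\ge c|y-\theta|^2$ for $y\in Y$. Uniformly in $\eta$, Taylor expansion gives
$$g(y)e^{-nK}=e^{-|u|^2/2}\Big[g+\frac1{\sqrt n}\sum_j\Big(\sqrt{V_j}\,g_ju_j+\frac{gV_j'u_j^3}{6\sqrt{V_j}}\Big)\Big]+O\big(n^{-1}e^{-c|u|^2}\big),$$
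where $g$ and its partial derivatives $g_j$ on the right are evaluated at $\theta$. Since $\Pi(\hat\eta(Y))<\infty$, the first limit in (A.7) follows.

The sign in (A.8) equals $-\operatorname{sgn}(\ell\cdot u)$, where $\ell_j=v_j\sqrt{V_j/W}$ defines a unit vector. For a standard normal vector $U$, regression on $\ell\cdot U$ gives
$$E[U_j\operatorname{sgn}(\ell\cdot U)]=\sqrt{2/\pi}\;\ell_j,\qquad E[U_j^3\operatorname{sgn}(\ell\cdot U)]=\sqrt{2/\pi}\,(3\ell_j-\ell_j^3).$$
Thus (A.8) equals
$$-\sqrt{\frac2{\pi n}}\,\frac R{\sqrt W}\sum_jv_j\Big\{V_jg_j+gV_j'\Big(\frac12-\frac{V_j}{6W}\Big)\Big\}+O(1/n).$$
Because $\partial_\psi=\sum_jv_jV_j\partial_{\theta_j}$, the sum is $\partial_\psi g+g\,\partial_\psi\log(RW^{-1/6})$. This proves the second limit in (A.7).

*Step 3: $r=1/2$ on the interior of $Y$.* Suppose that $r(y)<1/2$ at an interior point. In (A.6), first choose $n$ large and then $|y-y'|$ small. This shows that $r\le1/2-\varepsilon$, for some $\varepsilon>0$, on an open half-ball where $e(y')>e(y)$. If $r(y)>1/2$, exchanging $y$ and $y'$ gives $r\ge1/2+\varepsilon$ on an open half-ball on the other side.

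In either case, take a nonzero $g\ge0$ supported in the half-ball. By (A.5), $|J_n(g)|\ge\varepsilon I_n(g)$ for large $n$. By (A.7), however, $J_n(g)\to0$, while $I_n(g)$ has a positive limit because $\Pi$ has full support. This is a contradiction.

*Step 4: identifying the prior.* We now have $|2p_n-1|\le C/n$ on the interior of $Y$. For any test function $g$, choose a test function $\tilde g\ge|g|$. Then $|J_n(g)|\le CI_n(\tilde g)/n=O(1/n)$, so the second limit in (A.7) is zero.

As $g$ varies, $gRW^{-1/6}$ ranges over all test functions on $\hat\eta(\operatorname{int}Y)$. The measure $W^{-1/3}\Pi$ therefore has distributional $\psi$-derivative zero there. On a rectangle in $(\lambda,\psi)$, such a measure has the form $\chi(d\lambda)\,d\psi$. $\square$

To finish the proof of Theorem 1, put $\mathcal G=\Theta^d\setminus\bigcup_k\partial F_k$. Each boundary is closed and nowhere dense, so $\mathcal G$ is a dense $G_\delta$ by Baire's theorem.

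Let $y\in\mathcal G$ satisfy $\limsup_{\delta\downarrow0}\sqrt\delta\,N(y,\delta)<\infty$. By (A.4), $y$ belongs to some $F_k$, and hence to its interior. Lemma 4 shows that $\Pi$ is neutral near $y$, and Lemma 3 gives the lower bound. $\square$

### A.4 Proof of Theorem 2

*Integrability.* The function $K$ is a sum over arms, and $W^{1/3}\le\sum_jV_j^{1/3}$. It is therefore enough to show that $e^{-K}$ and $(K'')^{1/3}e^{-K}$ are integrable for one arm. The first is integrable by Lemma 1(a). For the second, Hölder's inequality on $\{\eta\in\mathcal I:\eta>\hat\eta+\rho\}$ gives
$$\int(K'')^{1/3}e^{-K}\le\Big(\int\frac{K''}{(K')^2}\Big)^{1/3}\Big(\int K'e^{-3K/2}\Big)^{2/3}<\infty .$$
The left tail is treated in the same way, so $\Pi^*$ is a prior.

*The derivative.* Replacing $v$ by $-v$ exchanges $\xi^+$ and $\xi^-$ and changes the sign of $M$, so we consider only $\xi^+$. The coordinates of A.2 depend smoothly on $y$, and the size of $Q$ can be chosen independently of $y\in Y$. All estimates below are uniform on $Y$. We evaluate $W$ and $M$ at $y$.

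Put $\mu_n=E_{n,y}(nK)$. Differentiation gives
$$n\frac{d\xi^+}{dn}=E_{n,y}[\,nK-\mu_n;\ D\le e-\delta\,]=G+S,\tag{A.9}$$
where
$$G=E_{n,y}[\,nK-\mu_n;\ D\le e\,],\qquad S=-E_{n,y}[\,nK-\mu_n;\ e-\delta<D\le e\,].$$

On $Q$ the prior is proportional to $d\lambda\,ds$. Use the variables
$$x=\sqrt n\,w^{1/6}s,\qquad u=\{n\,\partial_\lambda^2K(\hat\lambda,0)\}^{1/2}(\lambda-\hat\lambda),$$
omitting $u$ if $d=1$. Then $nK\to(u^2+x^2)/2$ locally uniformly, and $nK$ lies between two constant multiples of $u^2+x^2$ on $Q$. The posterior density of $(u,x)$ on $Q$ is proportional to $w(\lambda)^{-1/6}e^{-nK}$. It converges to the standard normal density and is bounded by $Ce^{-c(u^2+x^2)}$. The complement of $Q$ contributes $O(e^{-cn})$ by Lemma 1(b). In particular, $\mu_n\to d/2$.

*The term $G$.* Since $nK-\mu_n$ has mean zero, $2G$ is its integral over $\{D\le e\}$ minus its integral over $\{D>e\}$. Pair $s$ with $-s$ in $Q$. The derivative of $z\mapsto(z-\mu_n)e^{-z}$ is $(1+\mu_n-z)e^{-z}$. By (A.2), the mean value theorem and dominated convergence,
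$$n^{3/2}G\to\frac M{24\sqrt W}\,E\Big[\Big(1+\frac d2-\frac{U^2+X^2}2\Big)X^5;\ X>0\Big].$$
Here $U$ and $X$ are independent standard normal variables, with $U$ omitted if $d=1$. For either $d$, the expectation equals
$$\frac12\int_0^\infty(3x^5-x^7)\phi(x)\,dx=-12\phi(0).$$
Hence $n^{3/2}G\to-M/(2\sqrt{2\pi W})$.

*The term $S$.* Put $\tau=\delta\sqrt{n/W}$, and suppose that $\tau\le T$ for a fixed $T$. Within $Q$ the strip is $\{-\tau_n(u)<x\le0\}$, where $\tau_n(u)/\tau$ is bounded and tends to $1$ locally uniformly in $u$. Integrating out $u$ gives, uniformly in $0<\tau\le T$,
$$S=\frac12\int_{-\tau}^0(1-x^2)\phi(x)\,dx+\tau\,o(1)+O(e^{-cn})=\frac\tau2\{\phi(\tau)+o(1)\}+O(e^{-cn}).\tag{A.10}$$
Combining the two terms,
$$2\sqrt{2\pi W}\,n^{5/2}\frac{d\xi^+}{dn}=n^2\delta\,\{e^{-\tau^2/2}+o(1)\}-M+o(1).\tag{A.11}$$

*Conclusion.* Suppose that $n^2\delta\ge M_++\varepsilon$. There are three ranges of $\tau$.

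- If $\tau\le\tau_0$, with $\tau_0$ small in terms of $\varepsilon$ and $\sup_Y|M|$, then (A.11) is positive for large $n$.
- If $\tau_0\le\tau\le T$, then $n^2\delta\ge cn^{3/2}$, and (A.11) is again positive for large $n$.
- If $\tau>T$, note that $D\le e-\delta$ implies $|\eta-\hat\eta|\ge c\min(\delta,1)$. By Lemma 1(a), $nK\ge c\min(T^2,n)$ on this event, with $c$ independent of $T$. For $T$ and $n$ large this exceeds $\mu_n$, so the integrand in (A.9) is nonnegative.

This proves the derivative bound, and with it $\limsup_{\delta\downarrow0}\sqrt\delta\,n^\pm_{\min}\le\sqrt{(\pm M)_+}$. Lemma 3 supplies the matching lower bound. $\square$

### A.5 Proof of Theorem 3

If $M\not\equiv0$, then $M$ is nonzero on an open set, and Theorems 1 and 2 show that the optimal order is $\delta^{-1/2}$. We therefore assume $M\equiv0$.

**Two-arm trial.** Put $f=A''$, so that $W=f(\lambda-\psi)+f(\lambda+\psi)$. By (2), $W^{-2/3}$ is a polynomial of degree at most two in $\psi$, and it is even in $\psi$. Thus
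$$f(\lambda-\psi)+f(\lambda+\psi)=2f(\lambda)\{1-b(\lambda)\psi^2\}^{-3/2},\qquad b=\frac{f''}{3f}.$$
Comparing Taylor coefficients in $\psi$ gives $f^{(2j)}=c_jfb^j$, where $c_0=1$ and $c_{j+1}/c_j=(2j+1)(2j+3)$. Hence
$$(fb^j)''=(4j^2+8j+3)fb^{j+1},\qquad j=0,1,2,\dots$$

Suppose that $b\ne0$ on an interval, and put $\alpha=f'/f$ and $\beta=b'/b$. Divide by $fb^j$ and compare powers of $j$:
$$\beta^2=4b,\qquad\beta'+2\alpha\beta=8b,\qquad\alpha'+\alpha^2=3b .$$
Differentiating the first equation gives $\beta'=2b$. The second then gives $\alpha=3\beta/4$. It follows that $\alpha'+\alpha^2=15b/4$, contrary to the third.

Therefore $b\equiv0$, and $A$ is a polynomial. By Marcinkiewicz (1939), a characteristic function of the form $\exp(\text{polynomial})$ has an exponent of degree at most two. So the family is normal.

Conversely, for the normal family with variance $\sigma^2$, the posterior of $D$ under $\Pi^*$ is normal with mean $e$ and variance $2\sigma^2/n$. This gives $N\equiv1$.

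**One-arm trial.** Put $\Delta=V^{2/3}$, regarded as a function of $\theta$. Substituting $\partial_\psi=V\partial_\theta$ in (2) gives $M=\Delta^2\Delta'''/5$. Thus $M\equiv0$ exactly when $\Delta$ is a polynomial of degree at most two.

The coordinate $s=\int_y^\theta dt/\Delta(t)$ is now global. It ranges over an interval $(s_-,s_+)$, and $\Pi^*=ds$. The coefficient $q$ in (A.1) is constant, and $K_s=0$ at $s=0$. Therefore $K$ is the restriction of an even function of $s$.

*Case 1: both endpoints $s_\pm$ are infinite.* Under $\Pi^*$ the posterior of $s$ is symmetric, and $K$ increases with $|s|$. Each of $\xi^\pm(n)$ therefore has the form $1-\frac12P_{n,y}(K\ge z)$ for some $z\in(0,\infty]$ not depending on $n$. Its derivative is $\frac12\operatorname{Cov}_{n,y}(K,1\{K\ge z\})\ge0$, so $N\equiv1$.

The integral $\int d\theta/\Delta$ diverges at an endpoint of $\Theta$ exactly when that endpoint is a zero of $\Delta$, or is infinite with $\deg\Delta\le1$. This leaves three possibilities.

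- $\Delta$ is constant on $\mathbb R$, which gives the normal family.
- $\Delta$ is linear on a half-line ending at its zero, which gives the affine images of $V=\theta^{3/2}$.
- $\Delta$ is quadratic and $\Theta$ is the interval between its zeros.

The last possibility does not occur. After an affine change, it would give $V=c(1-\theta^2)^{3/2}$ on $(-1,1)$. Then $\mathcal I=\mathbb R$ and, after a shift of $\eta$,
$$(A')^2=\frac{c^2\eta^2}{1+c^2\eta^2}.$$
The Laplace transform $e^A$ would be entire, so $A'$ would be meromorphic on $\mathbb C$. Its square could not have simple poles.

*Case 2: at least one endpoint is finite.* Under $\Pi^*$, the paired contributions to $G$ in A.4 cancel exactly, so $G=O(e^{-cn})$. For large $n$ and $\tau\le T$, (A.10) now gives
$$n\,d\xi^\pm/dn\ge c\delta-Ce^{-cn}.$$
The argument for $\tau>T$ is unchanged. Hence $N=O(\log(1/\delta))$ uniformly on compact sets.

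Suppose that some prior has $N=o(\log(1/\delta))$ uniformly on every compact set. By (A.4), every $y$ is interior to some $F_k$. By Lemma 4 and the connectedness of $\Theta$, the prior is a constant multiple of $\Pi^*$.

Choose $y$ with $|s_-|\ne s_+$. Exchanging $\xi^+$ and $\xi^-$ if necessary, assume $|s_-|<s_+$. By symmetry,
$$P_{n,y}(s>0)=\tfrac12+\tfrac12P_{n,y}(s\ge|s_-|).$$
For large $n$, the last probability lies between $e^{-C_1n}$ and $e^{-c_1n}$, for some $0<c_1<C_1$. The upper bound is Lemma 1(b). The lower bound follows by integrating over a fixed compact subinterval and using $Z_n\le Z_1$.

The posterior density of $s$ is at most $C\sqrt n$, so the strip $\{e-\delta<D\le e\}$ has probability $O(\delta\sqrt n)$. Take
$$n_1=\Big\lfloor\frac{\log(1/\delta)}{2C_1}\Big\rfloor,\qquad n_2=\Big\lceil\frac{\log(1/\delta)}{c_1}\Big\rceil>n_1 .$$
Then
$$\xi^+(n_1)\ge\tfrac12+\tfrac12\sqrt\delta,\qquad\xi^+(n_2)\le\tfrac12+O\big(\delta\sqrt{\log(1/\delta)}\big).$$
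For small $\delta$ this forces $N(y,\delta)>n_1$, a contradiction. $\square$

### A.6 Proof of Proposition 1

Put $\zeta=\partial_\psi\log W^{1/3}=\kappa_3/(3\kappa_2)$, regarded as a function of $(\theta_0,\theta_1)$. We first show that the identity
$$\zeta(a,b)+\zeta(a',b')=\zeta(a,b')+\zeta(a',b)\tag{A.12}$$
does not hold throughout any open rectangle. If it did, it would hold everywhere by analyticity.

For count outcomes, $3\zeta=(\theta_1-\theta_0)/(\theta_0+\theta_1)$, and (A.12) fails at $(a,a',b,b')=(1,2,2,3)$. For binary outcomes, $\zeta(\varepsilon\theta_0,\varepsilon\theta_1)$ tends to the count expression as $\varepsilon\downarrow0$, so (A.12) fails there too.

*Part 1.* If $\Pi$ were neutral near a point, then $\partial_\psi\Pi=\zeta\Pi$ as distributions on a rectangle in $(\eta_0,\eta_1)$. Test this equation against $g_0(\eta_0)g_1(\eta_1)$, where the $g_j\ge0$ are test functions with $\int g_j\,d\Pi_j=1$:
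$$\int\zeta\,g_0g_1\,d\Pi=\int g_0'\,d\Pi_0-\int g_1'\,d\Pi_1 .$$
The right side is a function of $g_0$ plus a function of $g_1$, so these averages of $\zeta$ satisfy the four-point identity. Full support allows us to shrink each $g_j$ to any chosen point. This yields (A.12) on a rectangle, a contradiction. Theorem 1 gives the remaining assertion.

*Part 2.* The function $L$ is continuous. If it vanished on an open rectangle, (A.12) would hold there. Thus $L\ne0$ on a dense open set.

In the coordinates of A.2, the prior has density $\omega\propto\pi_0\pi_1W^{-1/3}$ relative to $d\lambda\,ds$, and $\partial_\psi\log\omega=L$. In the proof of Lemma 3, the conditional density $f_n$ acquires the factor $\omega(\lambda,s)/\omega(\lambda,0)$. We still have $f_n\to\phi$, and now
$$\sqrt n\,\{f_n(x)-f_n(-x)\}\to\frac{2L\,x\,\phi(x)}{\sqrt w},$$
with $L$ evaluated at $(\lambda,0)$. The uniformity and the dominating function are as before. Integrating over $x>0$, adding the strip and averaging over $\lambda$ give
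$$\xi^\pm(n)=\frac12+\frac1{\sqrt{2\pi W}}\Big(\delta\sqrt n\pm\frac L{\sqrt n}\Big)+o\big(\delta\sqrt n+n^{-1/2}\big)$$
as $n\to\infty$ and $\delta\sqrt n\to0$.

If $L\ne0$, choose the sign for which $\pm L=|L|$, and take $n=\lfloor a/\delta\rfloor$. Then
$$\sqrt{2\pi W/\delta}\,\{\xi^\pm(n)-\tfrac12\}\to a^{1/2}+|L|a^{-1/2},$$
which is strictly decreasing on $(0,|L|)$. As in Lemma 3, it follows that $\liminf_{\delta\downarrow0}\delta N(y,\delta)\ge|L(y)|$. $\square$
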